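\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\toD}{\stackrel{\mathcal{D}}{\longrightarrow}}

\title{A short proof of the optimal value asymptotics and\\
uniform exponential convergence of SAA with AMIS}
\author{Claude}
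\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Li studied the optimal value of sample average approximation (SAA)
with adaptive multiple importance sampling (AMIS) by means of a functional
central limit theorem (CLT) and the Delta theorem in a Banach space. We prove
their limit theorem and its two variants, under weaker assumptions, with
neither tool. The integrands whose asymptotic sampling variance is zero form a
space of dimension at most one. This forces the SAA error to be a random linear
combination of two fixed functions, so the scalar martingale CLT suffices. We
also shorten the proof of their uniform exponential convergence theorem.
\end{abstract}

\noindent\textbf{Key words.} sample average approximation, adaptive multiple
importance sampling, martingale central limit theorem, zero variance, uniform
exponential convergence.

\smallskip
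\noindent\textbf{AMS subject classifications.} 90C15, 60F05, 65C05

\section{Introduction}

Let $\X\subset\R^m$ be nonempty and compact, and let $\Theta\subset\R^r$ be
measurable. We are concerned with the stochastic program
\begin{equation}\label{true}
\min_{x\in\X}\Big\{f(x):=\int_\Theta F(x,\theta)\,\mathrm{d}\theta\Big\}.
\end{equation}
Importance sampling estimates the integral by drawing points from a density
$\psi$ and averaging $F/\psi$. If the $i$th point $\theta_i$ is drawn from a
density $\psi_i$ that is selected after $\theta_1,\dots,\theta_{i-1}$ have been
observed, one arrives at
\begin{equation}\label{saa}
\min_{x\in\X}\Big\{f_n(x):=\frac1n\sum_{i=1}^n
\frac{F(x,\theta_i)}{\psi_i(\theta_i)}\Big\}.
\end{equation}
Following \cite{FMSW,ZL}, we call \eqref{saa} SAA with AMIS. The name AMIS
comes from a related scheme of Cornuet et al.\ \cite{CMMR}. We write
$\vartheta$ and $\vartheta_n$ for the optimal values of the two problems and
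$\T$ for the solution set of \eqref{true}.

Feng et al.\ \cite{FMSW} showed that $f_n$ converges uniformly to $f$. Zhang
and Li \cite{ZL} then gave an exponential rate for this convergence
\cite[Theorem 3.10]{ZL}, in the line of Shapiro and Xu \cite{SX} and Xu
\cite{Xu}. Their primary result on optimal values is \cite[Theorem 4.4]{ZL},
which has two variants \cite[Corollary 4.6 and Theorem 4.7]{ZL}. It asserts
that
\begin{equation}\label{goal}
\vartheta_n=\inf_{x\in\T}f_n(x)+o_p(n^{-1/2}),\qquad
\sqrt n\,(\vartheta_n-\vartheta)\toD\inf_{x\in\T}Y(x)
\end{equation}
for a centered Gaussian process $Y$ with an explicit variance.

The proof in \cite{ZL} follows Shapiro's method for independent samples, see
\cite{Sh} and \cite[Theorem 5.7]{SDR}. It quotes a CLT for martingale arrays
of continuous functions under a metric entropy condition, converts it into a
CLT for sequences, and applies the Delta theorem to the infimum functional.
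Functional weak convergence is also the input of the recent optimal value
theorem of Nguyen et al.\ \cite[Theorem 4.4]{NWG}, and He et al.\ \cite{HJLF}
use it for root finding under adaptive sampling. For a single integrand, by
contrast, the scalar martingale CLT is enough; see Delyon and Portier
\cite[Theorem 1]{DP}.

We reduce \eqref{goal} to that scalar case. It is classical that an importance
sampling estimator has zero variance only if the integrand is proportional to
the density; see \cite{KM}, and \cite[Remark 1]{DP} for zero asymptotic
variance under adaptive sampling. Lemma \ref{line} is an asymptotic form of
this fact. Its use in place of a functional CLT is the one step that we believe
to be new.

The paper contains the following.

\textbf{(i)} We prove \eqref{goal} under a single condition that is implied by
each of the three sets of hypotheses in \cite{ZL} (Theorem \ref{main} and
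Corollary \ref{three}). The proof rests on an exact identity
$f_n=f+t_nv+r_nw$, with deterministic functions $v,w$ and random scalars
$t_n,r_n$. It needs no tightness, entropy or Hadamard differentiability.

\textbf{(ii)} We prove uniform exponential convergence in one paragraph, under
fewer assumptions (Theorem \ref{exp}). This is the standard covering argument
of \cite{SX,Xu,ZL} with the unnecessary steps removed.

\textbf{(iii)} Two hypotheses of \cite[Theorem 4.4]{ZL}, as printed, are
incompatible (Remark \ref{printed}). Our argument does not rely on this defect,
which the two variants do not share. It also covers the weaker condition that
the proof in \cite{ZL} actually uses, provided that $\X$ is connected. Without
connectedness that condition is insufficient, as an example shows.

Section \ref{sec2} collects the scalar tools. Section \ref{sec3} fixes the
sampling model and treats exponential convergence, Section \ref{sec4} treats
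the optimal value, and Section \ref{sec5} concludes.

\section{Notation and Preliminaries}\label{sec2}

\subsection{Basic Notation}
The Euclidean norm is $\|\cdot\|$, and the norms of $L^1(\Theta)$ and $C(\X)$
are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Functions on $\Theta$ are extended by
zero to $\R^r$, and $\int h$ is the Lebesgue integral of $h$. The arrows $\toP$
and $\toD$ indicate convergence in probability and in distribution, and
$o_p$, $O_p$ have their usual meanings. If a supremum is not known to be
measurable, $\Prob$ is read as outer probability.

\subsection{Scalar Martingale Differences}
In this subsection $\{D_i\}$ is a real martingale difference sequence for a
filtration $\{\G_i\}$. The first lemma is the Azuma--Hoeffding inequality
\cite{Az,Ho}.

\begin{lemma}\label{azuma}
If $|D_i|\le b$ a.s.\ for a constant $b>0$, then
$\Prob\big(\frac1n\sum_{i=1}^nD_i\ge t\big)\le e^{-nt^2/(2b^2)}$ for $t>0$.
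\end{lemma}

\begin{proof}
By convexity, $E[e^{uD_i}\mid\G_{i-1}]\le\cosh(ub)\le e^{u^2b^2/2}$. Iterate,
and apply Markov's inequality with $u=t/b^2$.
\end{proof}

The only limit theorem behind our main results is the classical one below.

\begin{theorem}[{\cite[Corollary 3.1]{HH}}]\label{HH}
For each $n$, let $\{Z_{ni},\G_i\}_{i\le n}$ be real, square integrable
martingale differences. Suppose that, for a constant $s>0$ and every
$\epsilon>0$,
\[
\sum_{i=1}^nE[Z_{ni}^2\mid\G_{i-1}]\toP s^2,\qquad
\sum_{i=1}^nE[Z_{ni}^2I_{\{|Z_{ni}|>\epsilon\}}\mid\G_{i-1}]\toP0.
\]
Then $\sum_{i=1}^nZ_{ni}\toD\mathcal N(0,s^2)$.
\end{theorem}

The usual stopping argument removes the need for square integrability.

\begin{lemma}\label{clt}
Suppose that $Q_n:=\frac1n\sum_{i=1}^nE[D_i^2\mid\G_{i-1}]\toP s^2$ for a
constant $s\ge0$.

\noindent{\rm(a)} If $s=0$, then $n^{-1/2}\sum_{i=1}^nD_i\toP0$.

\noindent{\rm(b)} If $s>0$ and
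$\frac1n\sum_{i=1}^nE[D_i^2I_{\{|D_i|>\epsilon\sqrt n\}}\mid\G_{i-1}]\toP0$ for
every $\epsilon>0$, then $n^{-1/2}\sum_{i=1}^nD_i\toD\mathcal N(0,s^2)$.
\end{lemma}

\begin{proof}
Put $Z_{ni}=n^{-1/2}D_iI_{\{iQ_i\le n(s^2+1)\}}$. Since $iQ_i$ is
$\G_{i-1}$-measurable and nondecreasing in $i$, these are martingale
differences whose conditional variances add up to at most $\min\{Q_n,s^2+1\}$.
With probability tending to one, all $n$ indicators equal $1$. Thus (b) follows
from Theorem \ref{HH}, and (a) follows from
$E[(\sum_iZ_{ni})^2]\le E[\min\{Q_n,1\}]\to0$.
\end{proof}

\subsection{Perturbation of a Minimum in One Direction}
We need only the simplest case of Danskin's formula \cite{Da}.

\begin{lemma}\label{perturb}
Let $f,v\in C(\X)$, and let $f$ have minimum $\vartheta$ and set of minimizers
$\T$. As the real number $t$ tends to $0$,
\[
\min_{\X}(f+tv)=\vartheta+\min_{\T}(tv)+o(|t|).
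\]
\end{lemma}

\begin{proof}
Restricting to $\T$ gives the upper bound. Let $x_t$ minimize $f+tv$, and let
$y_t$ be a point of $\T$ nearest to $x_t$. Since
$f(x_t)\le\vartheta+2|t|\|v\|_\infty$, compactness gives $\|x_t-y_t\|\to0$. Now
\[
f(x_t)+tv(x_t)\ge\vartheta+tv(y_t)-|t|\,|v(x_t)-v(y_t)|,
\]
and the last term is $o(|t|)$ because $v$ is uniformly continuous.
\end{proof}

\section{Uniform Exponential Convergence of SAA with AMIS}\label{sec3}

From now on $\G_i=\sigma(\theta_1,\dots,\theta_i)$, with $\G_0$ trivial,
$\psi_i$ is the conditional density of $\theta_i$ given $\G_{i-1}$, and
$\Theta_i=\{\psi_i>0\}$. The function $F_x:=F(x,\cdot)$ vanishes outside
$\Theta$. We use the first three assumptions of \cite{ZL}. The fourth one,
integrability of $F_x^2/\psi_i$, is not needed.

\begin{assumption}\label{a1}
Almost surely, $\Theta\subset\Theta_i$ for all $i$.
\end{assumption}

\begin{assumption}\label{a2}
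$F_x\in L^1(\Theta)$ for all $x\in\X$.
\end{assumption}

\begin{assumption}[at a point $x$]\label{a3}
$B(x):=\sup_i\sup_{\theta\in\Theta_i}|F(x,\theta)|/\psi_i(\theta)$ is finite
a.s.
\end{assumption}

Assumptions \ref{a1} and \ref{a2} are in force throughout. For
$h\in L^1(\Theta)$, integration against $\psi_i$ gives
\begin{equation}\label{unbiased}
E\Big[\frac{h(\theta_i)}{\psi_i(\theta_i)}\,\Big|\,\G_{i-1}\Big]=\int h .
\end{equation}
Hence, as in \cite{DP,FMSW}, the variables
\[
D_i(h):=\frac{h(\theta_i)}{\psi_i(\theta_i)}-\int h
\]
are martingale differences. They are linear in $h$, and they are a.s.\
unchanged if $h$ is altered on a Lebesgue null set. We put
\[
\Upsilon_i(x):=D_i(F_x),\qquad H_n:=f_n-f=\frac1n\sum_{i=1}^n\Upsilon_i .
\]

\begin{definition}[adaptive multiple modulus calmness, AMMC \cite{ZL}]
Let $\varpi:\R_+\to\R_+$ be continuous with $\varpi(0)=0$, and let
$\alpha_i:\Theta_i\to\R_+$ be integrable functions, which may depend on
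$\theta_1,\dots,\theta_{i-1}$. We call $F$ \emph{AMMC from above} if every
$y\in\X$ has a deterministic neighborhood in $\X$ whose points $x$ satisfy
\begin{equation}\label{calm}
F(x,\theta)-F(y,\theta)\le\alpha_i(\theta)\,\varpi(\|x-y\|)
\qquad\text{for all $i$ and all $\theta\in\Theta_i$}.
\end{equation}
It is \emph{AMMC from below} if $-F$ is AMMC from above, and \emph{AMMC} if
both properties hold.
\end{definition}

\begin{theorem}\label{exp}
Let $f$ be continuous, and let Assumption \ref{a3} hold at each $x\in\X$ with a
deterministic bound, which may depend on $x$. Put
$A_n=\frac1n\sum_{i=1}^n\alpha_i(\theta_i)/\psi_i(\theta_i)$ and assume that

\noindent{\bf(H)} there are $K,\tau>0$ such that
$\Prob(A_n\ge K)\le e^{-n\tau}$ for all $n$.

\noindent Then for each $\varepsilon>0$ there are $\lambda,\gamma>0$ such that,
for all $n$:

\noindent{\rm(i)} $\Prob(\inf_\X H_n\le-\varepsilon)\le\lambda e^{-n\gamma}$ if
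$F$ is AMMC from below;

\noindent{\rm(ii)} $\Prob(\sup_\X H_n\ge\varepsilon)\le\lambda e^{-n\gamma}$ if
$F$ is AMMC from above;

\noindent{\rm(iii)} $\Prob(\sup_\X|H_n|\ge\varepsilon)\le\lambda e^{-n\gamma}$
if $F$ is AMMC.
\end{theorem}

\begin{proof}
For (ii), give each $y\in\X$ an open neighborhood $U_y$ in $\X$ on which
\eqref{calm} holds and $K\varpi(\|x-y\|)+f(y)-f(x)\le\varepsilon/2$. On the
event $\{A_n<K\}$,
\[
H_n(x)-H_n(y)\le A_n\varpi(\|x-y\|)+f(y)-f(x)\le\varepsilon/2
\qquad(x\in U_y).
\]
Cover $\X$ by $U_{y_1},\dots,U_{y_J}$, and take a constant $b>0$ with
$|\Upsilon_i(y_j)|\le b$ a.s.\ for all $i,j$. By Lemma \ref{azuma},
\[
\Prob\Big(\sup_\X H_n\ge\varepsilon\Big)
\le\Prob(A_n\ge K)+\sum_{j=1}^J\Prob\Big(H_n(y_j)\ge\frac\varepsilon2\Big)
\le e^{-n\tau}+Je^{-n\varepsilon^2/(8b^2)} .
\]
Replacing $F$ by $-F$ gives (i), and adding the two bounds gives (iii).
\end{proof}

This contains \cite[Theorem 3.10]{ZL}. The strict AMMC assumed there implies
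AMMC, and condition (H0) there, taken at $\varepsilon=1$, is (H).

\begin{remark}
Zhang and Li also take the bound in Assumption \ref{a3} to be deterministic
\cite[Lemma 3.6]{ZL}, and a random bound would not suffice here. Let $\X$ be a
point, $\Theta=(0,1)$, $F=I_{(0,1/2)}$ and $\psi_1=1$. For $i\ge2$, let
$\psi_i$ equal $2(1-\theta_1)$ on $(0,\frac12)$ and $2\theta_1$ on
$[\frac12,1)$. Then $B<\infty$ a.s.\ and $f=\frac12$, but
$\Prob(f_n=0)=\int_{1/2}^1u^{n-1}\mathrm{d}u\ge1/(2n)$. In the next section a
random bound is allowed.
\end{remark}

\section{Asymptotics of the Optimal Value for SAA with AMIS}\label{sec4}

\subsection{Integrands with Zero Asymptotic Variance}
Define
\[
Q_n(h):=\frac1n\sum_{i=1}^nE[D_i(h)^2\mid\G_{i-1}],\qquad
\Z:=\{h\in L^1(\Theta):Q_n(h)\toP0\}.
\]
The following lemma takes the place of the functional CLT.

\begin{lemma}\label{line}
$\Z$ is a linear subspace of $L^1(\Theta)$ of dimension at most one.
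\end{lemma}

\begin{proof}
It is a subspace because $Q_n(ah+k)\le2a^2Q_n(h)+2Q_n(k)$. Let $h\in\Z$ and
$\int h=0$. Then \eqref{unbiased}, applied to $|h|$, and Jensen's inequality
give
\[
\|h\|_1^2=\big(E[\,|D_i(h)|\mid\G_{i-1}]\big)^2\le E[D_i(h)^2\mid\G_{i-1}].
\]
Averaging over $i$ yields $\|h\|_1^2\le Q_n(h)\toP0$, so $h=0$. Thus the linear
map $h\mapsto\int h$ from $\Z$ to $\R$ is injective.
\end{proof}

\subsection{Main Results}
Conditions labeled with the letter B come from \cite{ZL}. Condition (B2$'$) is
the Lipschitz part of (B2) there; we do not need the second moment bound that
(B2) also imposes.

\begin{theorem}\label{main}
Assume the following.

\noindent{\bf(B1)} Assumption \ref{a3} holds at some $x_0\in\X$, and for a
constant $\tilde c>f^2(x_0)$,
\[
\frac1n\sum_{i=1}^nE\Big[\Big(\frac{F(x_0,\theta_i)}{\psi_i(\theta_i)}\Big)^2
\,\Big|\,\G_{i-1}\Big]\toP\tilde c .
\]

\noindent{\bf(B2$'$)} There is $\alpha\in L^1(\Theta)$ such that
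$F(\cdot,\theta)$ is $\alpha(\theta)$-Lipschitz on $\X$ for almost every
$\theta$.

\noindent{\bf(R)} There is a function $v:\X\to\R$ such that, for each $x\in\X$,
\[
\frac1n\sum_{i=1}^nE\big[(\Upsilon_i(x)-v(x)\Upsilon_i(x_0))^2
\mid\G_{i-1}\big]\toP0 .
\]

\noindent Let $s^2=\tilde c-f^2(x_0)$, $\xi\sim\mathcal N(0,s^2)$ and
$Y(x)=v(x)\xi$. Then $\sqrt nH_n\toD Y$ in $C(\X)$, and \eqref{goal} holds. If
$\T=\{\hat x\}$, then
$\sqrt n(\vartheta_n-\vartheta)\toD\mathcal N(0,s^2v^2(\hat x))$.
\end{theorem}

\begin{proof}
\textbf{Step 1: an exact formula for $f_n$.}
By \eqref{unbiased} and (B1), $Q_n(F_{x_0})\toP s^2>0$, so $F_{x_0}\notin\Z$.
Condition (R) says that $F_x-v(x)F_{x_0}\in\Z$. By Lemma \ref{line}, $\Z=\R h$
for some $h$, and therefore
\begin{equation}\label{rank}
F_x=v(x)F_{x_0}+w(x)h\quad\text{in }L^1(\Theta)
\end{equation}
for some $w:\X\to\R$, where we take $w=0$ if $h=0$. The numbers $v(x)$ and
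$w(x)$ are the values at $F_x$ of two linear functionals on the
finite-dimensional space $\R F_{x_0}\oplus\Z$. Since
$\|F_x-F_y\|_1\le\|\alpha\|_1\|x-y\|$, the functions $v$, $w$ and $f$ are
continuous.

Put $t_n=H_n(x_0)$ and $r_n=\frac1n\sum_{i=1}^nD_i(h)$. Applying
$\frac1n\sum_iD_i$ to \eqref{rank} gives
\begin{equation}\label{exact}
f_n(x)=f(x)+t_nv(x)+r_nw(x)
\end{equation}
a.s.\ for each $x$. Both sides are a.s.\ continuous in $x$ and $\X$ is
separable, so a.s.\ \eqref{exact} holds for all $x$ at once.

\textbf{Step 2: the two coefficients.}
Lemma \ref{clt}(a) gives $\sqrt n\,r_n\toP0$. As soon as
$\epsilon\sqrt n\ge B(x_0)+|f(x_0)|$, the sets
\[
\{\theta\in\Theta_i:|F(x_0,\theta)/\psi_i(\theta)-f(x_0)|>\epsilon\sqrt n\}
\]
are all empty. The sum in the hypothesis of Lemma \ref{clt}(b), for
$D_i=\Upsilon_i(x_0)$, is therefore a.s.\ zero for large $n$. Hence
$\sqrt n\,t_n\toD\xi$, and \eqref{exact} gives $\sqrt nH_n\toD Y$ in $C(\X)$.

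\textbf{Step 3: minimization.}
Dropping $r_nw$ from \eqref{exact} changes the minimum over $\X$, or over $\T$,
by at most $|r_n|\|w\|_\infty=o_p(n^{-1/2})$. Since $t_n=O_p(n^{-1/2})$, Lemma
\ref{perturb} and the equality $f=\vartheta$ on $\T$ give, respectively,
\[
\vartheta_n=\vartheta+\min_\T(t_nv)+o_p(n^{-1/2}),\qquad
\min_\T f_n=\vartheta+\min_\T(t_nv)+o_p(n^{-1/2}).
\]
Subtraction proves the first assertion of \eqref{goal}. The map
$t\mapsto\min_\T(tv)$ is continuous, so
\[
\sqrt n(\vartheta_n-\vartheta)=\min_\T(\sqrt n\,t_nv)+o_p(1)\toD\min_\T(\xi v).
\]
This is the second assertion, and it includes the case $\T=\{\hat x\}$.
\end{proof}

We now deduce the three results of \cite{ZL}. Call a sequence of nonnegative
random variables $\{M_i\}$ \emph{negligible} if
$\frac1n\sum_{i=1}^nE[M_i^2\mid\G_{i-1}]\toP0$.

\begin{corollary}\label{three}
Assume {\rm(B1)} and {\rm(B2$'$)}, and let $\{M_i\}$ be negligible. Suppose
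that one of the following holds a.s.\ for each $i$ and each $x,y\in\X$.

\noindent{\bf(B3)} $|\Upsilon_i(x)|\le\V(x)M_i$, where $\V:\X\to\R_+$ and
$\V(x_0)>0$.

\noindent{\bf(B3$'$)} $|\Upsilon_i(x)/f(x)-\Upsilon_i(y)/f(y)|\le M_i$, where
$f$ has no zero.

\noindent{\bf(B4)} $|\Upsilon_i(x)-\Upsilon_i(y)|\le M_i\|x-y\|$.

\noindent Then the conclusions of Theorem \ref{main} hold with $v=\V/\V(x_0)$,
$v=f/f(x_0)$ and $v=1$, respectively. In each case $Y(x)$ has variance
$[\tilde c-f^2(x_0)]\,v^2(x)$.
\end{corollary}

\begin{proof}
In the three cases, $|\Upsilon_i(x)-v(x)\Upsilon_i(x_0)|$ is at most
$2\V(x)M_i$, $|f(x)|M_i$ and $\|x-x_0\|M_i$, respectively. So (R) holds.
\end{proof}

The three cases contain Theorem 4.4, Corollary 4.6 and Theorem 4.7 of
\cite{ZL}, in this order. In the notation of that paper, take
$M_i=\mathcal A_i(\theta_i)/\psi_i(\theta_i)$, $M_i=\mathcal M_i$ and
$M_i=\bar{\mathcal A}_i(\theta_i)/\psi_i(\theta_i)$. The first two sequences
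are negligible by assumption. The third satisfies
$\frac1n\sum_iE[M_i^2]\to0$, so it is negligible by Markov's inequality. The
uniform bounds on $E[M_i^2\mid\G_{i-1}]$ and on $\V$ required in \cite{ZL} are
not needed.

The proofs of the results of \cite{ZL} are now complete. The rest of this
section concerns their hypotheses.

\begin{remark}\label{printed}
At $x=x_0$, condition (B3) gives $Q_n(F_{x_0})\toP0$, contrary to (B1). Thus
the printed hypotheses of \cite[Theorem 4.4]{ZL} are never satisfied. The proof
in \cite{ZL} uses the inequality in (B3) only through the following
consequence, in which $\V>0$ and $\{M_i\}$ is negligible.

\smallskip
\noindent\textbf{(B3$^*$)}
$\displaystyle\left|\frac{|\Upsilon_i(x)|}{\V(x)}
-\frac{|\Upsilon_i(y)|}{\V(y)}\right|\le M_i$ a.s., for each $i$ and each
$x,y\in\X$.
\smallskip

\noindent Conditions (R), (B3$^*$), (B3$'$) and (B4) are all compatible with
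(B1) and (B2$'$). Take $\Theta=(0,1)$, $\psi_i=1$ and
$F(x,\theta)=f(x)+v(x)(\theta-\frac12)$, with $f,v$ Lipschitz and $v(x_0)=1$.
Then Theorem \ref{main} applies with $s^2=1/12$. The other three conditions
hold with $M_i=0$ when $v=\V>0$, when $f>0$ and $v=f/f(x_0)$, and when $v=1$,
respectively.
\end{remark}

Theorem \ref{main} also handles (B3$^*$) on connected sets, and in particular
on convex sets.

\begin{proposition}\label{connected}
If $\X$ is connected and {\rm(B1)}, {\rm(B2$'$)} and {\rm(B3$^*$)} hold, then
the conclusions of Theorem \ref{main} hold with $v=\V/\V(x_0)$.
\end{proposition}

\begin{proof}
The graph of $\V$ has a countable dense subset and $\Upsilon_i$ is a.s.\
continuous. So outside a single null set, (B3$^*$) holds for all $x,y$. Put
$u_i=\Upsilon_i/\V$. If $u_i(x)u_i(x_0)\ge0$, then
$|u_i(x)-u_i(x_0)|\le M_i$. Otherwise $\Upsilon_i$ has a zero in $\X$, by
connectedness, and comparison with this zero gives $|u_i|\le M_i$ on $\X$. In
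both cases $|\Upsilon_i(x)-v(x)\Upsilon_i(x_0)|\le2\V(x)M_i$, which implies
(R).
\end{proof}

\begin{remark}\label{counter}
Connectedness cannot be omitted. Let $\X=\{0,1\}$ and $\Theta=(0,4)$, and
describe a function on $\Theta$ by its constant values on the four unit
intervals. Put
\begin{gather*}
F_0=(1,-1,1,-1),\qquad F_1=(1,-1,-1,1),\\
p=(\tfrac13,\tfrac13,\tfrac16,\tfrac16),\qquad
q=(\tfrac16,\tfrac16,\tfrac13,\tfrac13).
\end{gather*}
Sample independently, with $\psi_i=p$ if $k!<i\le(k+1)!$ for an odd $k$, and
with $\psi_i=q$ otherwise. Then $f=0$, (B1) holds with $\tilde c=18$, all of
(B2) in \cite{ZL} holds with $\alpha=2$, and (B3$^*$) holds with $\V=1$ and
$M_i=0$.

Along $n=(k+1)!$, the first $k!$ samples contribute $o_p(1)$ to $\sqrt nH_n$.
So $\sqrt n(H_n(0),H_n(1))$ tends to a centered Gaussian pair with variances
$18$, and with covariance $-6$ along odd $k$ and $6$ along even $k$. The minima
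of these two pairs have means $-\sqrt{24/\pi}$ and $-\sqrt{12/\pi}$. Hence
$\sqrt n(\vartheta_n-\vartheta)$ has no limit in distribution. The sequence
$\{\Upsilon_i\}$ also satisfies the hypotheses of the functional CLT
\cite[Theorem 4.1]{ZL}, with $\beta=1$, so that statement needs an additional
assumption.
\end{remark}

\section{Conclusion}\label{sec5}
Under the hypotheses of Zhang and Li for the optimal value, the integrands
$F(x,\cdot)$ span a space of dimension at most two. Their limit theorems
therefore follow from the scalar martingale CLT and the perturbation of a
minimum in one direction. Their exponential bound follows from one finite cover
and the Azuma--Hoeffding inequality. Identity \eqref{rank} also shows how
restrictive the hypotheses for the optimal value are. Gaussian limits of rank
greater than one lie outside those hypotheses, and we make no claim about them.

\end{document}
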